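# Identifiability of radial interaction kernels and bodies of constant width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction kernel of a mean-field equation can be identified only up to the null space of a data-dependent integral operator. We ask how large this null space is when the kernel is radial and the density has bounded support. We consider smooth positive densities on a smooth convex body in $\mathbb R^d$, $d\ge2$, that behave like $a\cdot\mathrm{dist}^k$ at the boundary. One snapshot then determines the kernel up to a finite-dimensional space, unless the body has constant width and $a^2/\kappa$ takes equal values at the two ends of every diameter, where $\kappa$ is the Gauss curvature. For every such exceptional pair of a body and a function $a$, we construct a density with an infinite-dimensional null space. In particular, a uniform density hides infinitely many independent kernels if and only if its support is a ball. For time-dependent data, any change of the diameter makes the null space finite-dimensional. For generic continuous densities of this type, identifiability holds in the whole $L^2$ space, weighted or not, with conditional Hölder stability.

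**Keywords:** mean-field equations, identifiability, null space, constant width, inverse problem.

## 1 Introduction

The interaction kernel of a system of particles or agents is often unknown and has to be inferred from observations. When only the macroscopic density $u(x,t)$ is observed, this is an inverse problem for the mean-field equation, and the kernel can be estimated by minimizing a quadratic loss functional [10].

Lang and Lu [11] described what this loss functional can recover. Its function space of identifiability (FSOI) is the orthogonal complement of the null space of a semi-positive integral operator (see also [6]). The size of the null space was left undetermined. For finitely many particles, related operators are strictly positive for Gaussian and certain other distributions of full support [12, 13]. Recently, Hao, Maggioni and Zhong [7] identified kernels from steady configurations under the hypothesis that the null space is one-dimensional, and they asked how the geometry of the observed pattern controls this space.

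Bounded support, the standing assumption in [11], brings a specific difficulty. The loss functional sees the force $K*u$ only on the support of $u$, so one cannot recover $K$ by dividing Fourier transforms. This study asks which shapes of the density leave infinitely many radial kernels invisible.

For densities with a sharp edge on a smooth convex body, the obstruction turns out to be constant width. A singularity of the kernel at distance $r$ produces a singularity of the force at depth $r$ along each inward normal. It can be cancelled only by a singularity that comes from the other end of the same chord, and only if the chord is normal to the boundary at both ends. Cancellation on all normal chords forces constant width and an identity for the edge of the density. When these fail, we prove that the null space is finite-dimensional. When they hold, we construct a density for which the cancellation is exact for infinitely many kernels.

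The closest earlier results concern the Pompeiu problem. Berenstein [2] and Berenstein and Yang [3] proved that a domain with infinitely many overdetermined Neumann eigenvalues is a ball. In our terms, this treats uniform densities and Bessel kernels whose force vanishes in all of $\mathbb R^d$. The comparison of opposite boundary points in the asymptotics of a Fourier transform comes from that literature (see also [4, 17]). The cancellation of singularities between two points is familiar in integral geometry [1, 15]. For convex bodies, we extend the theorem of [2, 3] to nonuniform densities and to all locally integrable radial kernels, with the force vanishing only on the support. In this generality the ball is no longer the only exception.

Section 2 states the results. Section 3 proves finite dimensionality and stability for a snapshot. Section 4 treats time-dependent data and generic identifiability, and Section 5 constructs the exceptional densities. The appendix reviews the standard tools. Table 1 lists the notation.

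**Table 1.** Notation.

| Object | Symbol |
|---|---|
| Kernel and potential | $K_\phi(x)=\phi(\lvert x\rvert)\,x/\lvert x\rvert=\nabla\Phi(\lvert x\rvert)$, with $\Phi'=\phi$ |
| Convex body, diameter, support function | $\Omega$, $D$, $h(\xi)=\sup_{x\in\Omega}x\cdot\xi$ |
| Outer normal, shape operator, Gauss curvature | $n$, $S$, $\kappa=\det S$ |
| Largest distance from $x$ to $\overline\Omega$ | $\tau(x)$ |
| Half of the dimension of $\partial\Omega$ | $\gamma=(d-1)/2$ |
| Fourier transform | $\widehat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$ |

## 2 Main results

Let $d\ge2$. The mean-field equation with a radial kernel $K$ is
$$\partial_tu=\nu\Delta u+\operatorname{div}[u(K*u)],\qquad x\in\mathbb R^d,\ t\in[0,T].\tag{2.1}$$

### 2.1 Data with a sharp edge

A *smooth convex body* is a nonempty bounded open convex set $\Omega$ with $C^\infty$ boundary. Its curvature may vanish. We fix $\sigma\in C^\infty(\mathbb R^d)$ that is positive in $\Omega$, negative outside $\overline\Omega$, and equal to the signed distance near $\partial\Omega$. We set $\sigma_+^0=\mathbf 1_\Omega$.

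**Definition 2.1 (Snapshots).** For an integer $k\ge0$, let $\mathcal V_k(\Omega)$ be the space of functions $v=b\,\sigma_+^k$ with real $b\in C^\infty(\overline\Omega)$, with the $C^\infty$ topology on $b$. The *edge profile* of $v$ is $a=b|_{\partial\Omega}$. Let $\mathcal U_k(\Omega)$ be the set of those $v$ with $b>0$ on $\overline\Omega$ and $\int v=1$.

**Assumption 2.2 (Time-dependent data).** For some $k\ge1$ and smooth convex bodies $\Omega_t$, we have $u(\cdot,t)=b_t(\sigma_t)_+^k\in\mathcal U_k(\Omega_t)$, where $b_t(x)$ and $\sigma_t(x)$ are smooth on $\mathbb R^d\times[0,T]$.

Such data is continuous with bounded support, as required in [11]. Bounded support pertains to $\nu=0$, since linear diffusion spreads mass instantly. When $\nu=0$ and $K$ is smooth, the solution of (2.1) is transported by a smooth flow. Thus, Assumption 2.2 holds as long as the support stays convex, provided that $u(\cdot,0)\in\mathcal U_k(\Omega_0)$. The support stays convex at least for a short time if $\partial\Omega_0$ has positive curvature. Our proofs use only the data and not the equation.

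### 2.2 The null space

Let $\mathcal K_D$ be the space of $\phi$ on $(0,D)$ such that $K_\phi$ is locally integrable in the open ball $B_D$. For $\phi\in\mathcal K_D$, the potential $\Phi$ belongs to $W^{1,1}_{\rm loc}(B_D)$. Since $\tau<D$ in $\Omega$, the force $K_\phi*v=\nabla(\Phi*v)$ is well-defined and continuous in $\Omega$ for $v\in\mathcal V_k(\Omega)$.

**Definition 2.3 (Null spaces).** The null space of a snapshot is
$$\mathcal N(v)=\{\phi\in\mathcal K_D:\ K_\phi*v=0\text{ in }\Omega\}.$$
For time-dependent data, let $D(t)=\operatorname{diam}\Omega_t$, $D_T=\max_tD(t)$, and
$$\mathcal N_T=\{\phi\in\mathcal K_{D_T}:\ K_\phi*u(\cdot,t)=0\text{ in }\Omega_t\text{ for all }t\}.$$

For a density $u$, the space $\mathcal N(u)$ consists of the kernels for which $u$ is a zero-flux steady state of (2.1) with $\nu=0$.

The loss functional in [11] equals $\langle\!\langle\psi-\phi_{true},\psi-\phi_{true}\rangle\!\rangle$ plus a constant, where
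$$\langle\!\langle\phi,\psi\rangle\!\rangle=\frac1T\int_0^T\!\!\int(K_\phi*u)\cdot(K_\psi*u)\,u\,dx\,dt .$$
This form is represented by an operator $\mathcal L_{\overline G_T}$ on $L^2(0,D_T)$ and by an operator $\mathcal L_{\overline R_T}$ on $L^2_{\overline\rho_T}$. Here $\overline\rho_T$ is the time-averaged density of the distance between two independent particles. Both spaces lie in $\mathcal K_{D_T}$, because $r^{1-d}\overline\rho_T(r)$ is continuous and positive on $[0,D_T)$. The null space of each operator is the intersection of $\mathcal N_T$ with the ambient space. Hence, in both spaces, the codimension of the FSOI is at most $\dim\mathcal N_T$.

### 2.3 Main results

Recall that $\Omega$ has *constant width* if $h(\omega)+h(-\omega)$ is constant on the unit sphere. There are many such smooth bodies besides balls: take $h=1+\varepsilon g$ on the sphere, with $g$ smooth and odd and $\varepsilon$ small. They all have $\kappa>0$ (see Lemma 3.1).

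**Definition 2.4 (Balanced data).** Let $a$ be a smooth positive function on $\partial\Omega$. The pair $(\Omega,a)$ is *balanced* if $\Omega$ has constant width and
$$\frac{a(y)^2}{\kappa(y)}=\frac{a(y')^2}{\kappa(y')}\qquad\text{whenever }|y-y'|=D .$$
A density in $\mathcal U_k(\Omega)$ is balanced if $\Omega$ and its edge profile form a balanced pair.

**Theorem 2.5 (Dichotomy for a snapshot).** *Let $\Omega$ be a smooth convex body, let $k\ge0$, and let $a$ be smooth and positive on $\partial\Omega$.*

*(a) If $(\Omega,a)$ is not balanced, then $\mathcal N(u)$ is a finite-dimensional subspace of $C^\infty((0,D])$ for every $u\in\mathcal U_k(\Omega)$ with edge profile $a$.*

*(b) If $(\Omega,a)$ is balanced, there is $u\in\mathcal U_k(\Omega)$ with edge profile $a$ such that $\mathcal N(u)$ contains infinitely many linearly independent kernels with $K_\phi$ real analytic on $\mathbb R^d$.*

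*In particular, $\Omega$ has constant width if and only if $\dim\mathcal N(u)=\infty$ for some $u\in\mathcal U_k(\Omega)$.*

The last statement follows by taking $a=\sqrt\kappa$. Part (a) also shows that one unbalanced snapshot determines all jumps and corners of the kernel.

**Corollary 2.6 (Uniform densities).** *A smooth convex body satisfies $\dim\mathcal N(\mathbf 1_\Omega)=\infty$ if and only if it is a ball.*

**Theorem 2.7 (Time-dependent data).** *Under Assumption 2.2, the following statements hold.*

*(a) $\dim\mathcal N_T\le\dim\mathcal N(u(\cdot,t))$ for every $t$.*

*(b) $\dim\mathcal N_T<\infty$, unless every snapshot is balanced and $D(t)$ is constant.*

Part (b) covers, for example, radially symmetric data whose support shrinks or grows. The exception does occur: the density in Theorem 2.5(b) is a steady state of (2.1), with $\nu=0$, for each of its null kernels.

**Theorem 2.8 (Generic identifiability).** *For every smooth convex body and every $k\ge1$, the set of $u\in\mathcal U_k(\Omega)$ with $\mathcal N(u)=\{0\}$ contains a dense $G_\delta$ set.*

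By Theorem 2.7(a), one such snapshot makes $\mathcal L_{\overline G_T}$ and $\mathcal L_{\overline R_T}$ strictly positive. Identifiability then holds in both $L^2$ spaces.

**Theorem 2.9 (Conditional stability).** *Let $u\in\mathcal U_k(\Omega)$ be unbalanced and let $0<\theta<1$. There are constants $C,M$ such that, whenever $K_\phi\in C^\infty(\overline B_D)$,*
$$\inf_{\phi_0\in\mathcal N(u)}\|K_\phi-K_{\phi_0}\|_{L^1(B_D)}\le C\Big(\int|K_\phi*u|^2u\,dx\Big)^{\theta/2}\|K_\phi\|_{C^M(\overline B_D)}^{1-\theta}.$$

## 3 Unbalanced snapshots

We show that a kernel with a smooth force is regular, and then we conclude by compactness. We allow $v\in\mathcal V_k(\Omega)$ to change sign, because Section 4 applies the results to derivatives of the data.

### 3.1 Normal chords and caps

For $y\in\partial\Omega$, let $\ell(y)$ be the length of the chord along the inward normal, and let $y^*=y-\ell(y)n(y)$ be its other end. The chord is a *double normal* if $n(y^*)=-n(y)$.

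**Lemma 3.1 (Normal chords).**

*(a) If $y,y'\in\overline\Omega$ and $|y-y'|=D$, then $y'=y^*$ and the chord is a double normal. Moreover, $S(y)$ and $S(y^*)$ are positive definite, and*
$$S(y)^{-1}+S(y^*)^{-1}\le DI.\tag{3.1}$$
*In particular, $S(y^*)>I/D$.*

*(b) $\Omega$ has constant width if and only if $\ell\equiv D$. In this case, equality holds in (3.1).*

*(c) Otherwise, there is $y_0\in\partial\Omega$ with $\ell(y_0)=D$ that is a limit of points whose normal chords are not double normals.*

*Proof.* (a) The body lies in the closed balls of radius $D$ about $y$ and $y'$. Thus, the chord is normal at both ends and $S(y),S(y')\ge I/D$. Consequently, $h$ is smooth near $\pm n(y)$, with Hessians $S(y)^{-1}$ and $S(y')^{-1}$ on $n(y)^\perp$. The function $D|\xi|-h(\xi)-h(-\xi)$ is nonnegative and vanishes at $n(y)$. Its Hessian there is nonnegative, which is (3.1).

(b) If the width is constant, it equals $D$, and the above function vanishes identically. Any $y\in\partial\Omega$ is at distance at least $D$ from a contact point of the opposite supporting plane, so $\ell(y)=D$. The converse follows from (a).

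(c) Normal chords meet $\partial\Omega$ transversally, so $\ell$ is smooth. Differentiating $y^*=y-\ell n$ gives $n(y)\cdot dy^*=-d\ell$. Hence, $d\ell=0$ at double normals. Since $\partial\Omega$ is connected and $\ell$ is nonconstant with maximum $D$, there are noncritical points along which $\ell\to D$. Take a convergent subsequence. ∎

The next lemma describes the mass in a small cap of the body.

**Lemma 3.2 (Caps).** *Let $p(x,\vartheta)$ be continuous, and smooth near $(y,\vartheta_0)$, where $y\in\partial\Omega$ and $\vartheta$ is a parameter. Suppose that $y$ is the only maximum point of $p(\cdot,\vartheta_0)$ in $\overline\Omega$, that $\nabla_xp(y,\vartheta_0)=n(y)$, and that $p(\cdot,\vartheta_0)|_{\partial\Omega}$ has Hessian $-Q<0$ at $y$.*

*Then, for $\vartheta$ near $\vartheta_0$, the maximum $P(\vartheta)$ is attained only at the unique critical point of $p(\cdot,\vartheta)|_{\partial\Omega}$ near $y$. There is $\varepsilon>0$ such that, for each $v\in\mathcal V_k(\Omega)$, the image of $v\,dx$ under $P-p$ has the density*
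$$t^{k+\gamma}B(\vartheta,t),\qquad0\le t\le\varepsilon .$$
*Here $B$ is smooth and $B(\vartheta_0,0)=c\,a(y)(\det Q)^{-1/2}$, with $c=c(d,k)>0$.*

*Proof.* The first claim follows from compactness and the implicit function theorem. For small $\varepsilon$, the cap $\{P-p\le\varepsilon\}\cap\overline\Omega$ is close to $y$. There we use the tangential coordinates $x'$ at $y$ together with $t=P-p$.

In these coordinates $\Omega=\{t>g(x',\vartheta)\}$, where $g(\cdot,\vartheta)$ has a nondegenerate minimum equal to $0$, with Hessian $Q$ when $\vartheta=\vartheta_0$. The Morse lemma with parameters replaces $x'$ by $z$ so that $g=|z|^2/2$. Then
$$v\,dx=(t-|z|^2/2)_+^k\,J(\vartheta,z,t)\,dz\,dt,$$
with $J$ smooth and $J(\vartheta_0,0,0)=a(y)(\det Q)^{-1/2}$. The substitution $z=\sqrt t\,\zeta$ gives
$$B(\vartheta,t)=\int(1-|\zeta|^2/2)_+^k\,J(\vartheta,\sqrt t\,\zeta,t)\,d\zeta .$$
This is a smooth even function of $\sqrt t$, so it is smooth in $t\ge0$. ∎

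We use the lemma for flat caps and for spherical caps.

**Flat caps.** Let $\kappa(y)>0$. For unit vectors $\omega$ near $n(y)$, define
$$w(\omega)=\big(a/\sqrt\kappa\big)(\nabla h(\omega)),$$
where $\nabla h(\omega)$ is the boundary point with normal $\omega$. Let $\chi$ be a cutoff with small support that equals $1$ near $y$. We apply Lemma 3.2 to $\chi v$ and $p=x\cdot\omega$, and we take the Fourier transform in $t$. By (F3) in the appendix, in a conic neighborhood of $n(y)$,
$$\widehat{\chi v}(\xi)=e^{-ih(\xi)}A(\xi).\tag{3.2}$$
Here $A$ is a classical symbol with principal part $c'\,w(\xi/|\xi|)\,|\xi|^{-k-\gamma-1}$, and $c'=c'(d,k)\ne0$.

**Spherical caps.** Call $(y,r)$ a *regular pair* if $y$ is the only farthest point of $\overline\Omega$ from $y-rn(y)$ and $S(y)>I/r$. We apply Lemma 3.2 to $p(x,s)=|x-y+sn(y)|$. The critical point is always $y$, so $P(s)=s$, and $(y,s)$ is regular for $s$ near $r$. For small $\varepsilon$, for $|s-r|\le\varepsilon$, and for radial $\Psi$ continuous on $[0,s]$ and zero on $[0,r-\varepsilon]$, we obtain
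$$(\Psi*v)(y-sn(y))=\int_{r-\varepsilon}^s\Psi(t)(s-t)^{k+\gamma}B(s,s-t)\,dt,\tag{3.3}$$
where $B(r,0)=c\,a(y)\det(S(y)-I/r)^{-1/2}$. By Lemma 3.1(a), the pair $(y,D)$ is regular whenever $\ell(y)=D$.

**Definition 3.3 (Admissible functions).** A function $v\in\mathcal V_k(\Omega)$ with edge profile $a$ is *admissible* in either of the following cases.

- (A1) $\Omega$ does not have constant width, and $a(y_0)\neq0$ at a point $y_0$ as in Lemma 3.1(c).
- (A2) $\Omega$ has constant width, and there is $\omega_0$ such that $w(\omega_0)\ne0$ and $q(\omega)=w(-\omega)/w(\omega)$ has a nonzero differential at $\omega_0$. In this case we set $y_0=\nabla h(\omega_0)$.

Every unbalanced density is admissible. Indeed, if the width is constant, then $q>0$ and $q(\omega)q(-\omega)=1$, so $q$ can be constant only if $q\equiv1$.

### 3.2 Regularity at intermediate distances

**Lemma 3.4.** *If $v$ is admissible, $\phi\in\mathcal K_D$ and $K_\phi*v\in C^\infty(\Omega)$, then $\Phi\in C^\infty((0,D))$.*

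*Proof.* Fix $r\in(0,D)$. In each case we use $F=\Phi*v$ only near one point $x\in\Omega$ with $r\le\tau(x)<D$. Thus, we may cut off $\Phi$ beyond the radius $\tau(x)$ and assume that it is integrable with compact support.

The rotation fields $L=x_i\partial_j-x_j\partial_i$ annihilate $\Phi$. Hence, $(z,\xi)\in\mathrm{WF}(\Phi)$ implies $z\in\mathbb R\xi$. Since $\Phi$ is real and radial, it suffices to find one unit vector $\omega$ and one sign for which $(\pm r\omega,\omega)\notin\mathrm{WF}(\Phi)$.

*Case (A1).* Choose $y$ near $y_0$ such that its normal chord is not a double normal, $\ell(y)>r$, $\kappa(y)>0$ and $a(y)\ne0$. Let $\omega=n(y)$ and $x=y-r\omega$, and let $\chi$ be as in (3.2).

The set $\mathrm{WF}(v)$ lies in the conormal bundle of $\partial\Omega$. The line $x+\mathbb R\omega$ meets $\partial\Omega$ only at $y$ and $y^*$, and it is not normal at $y^*$. By (F1), $(x,\omega)\notin\mathrm{WF}(\Phi*(1-\chi)v)$. Since $F$ is smooth near $x$, we get $(x,\omega)\notin\mathrm{WF}(\Phi*\chi v)$. For large $\xi$ in a cone around $\omega$, we have
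$$\widehat\Phi=e^{ih}A^{-1}\,\widehat{\Phi*\chi v}.$$
As $\nabla h(\omega)=y$, (F2) gives $(-r\omega,\omega)\notin\mathrm{WF}(\Phi)$.

*Case (A2).* Let $x=y_0^*+r\omega_0$. We apply (3.2) at $y_0$ and at $y_0^*$. The Fourier transform of the remaining part of $v$ decays rapidly, with all derivatives, in a cone around $\omega_0$, and we absorb it into $A$. Since $v$ is real and $h(\xi)+h(-\xi)=D|\xi|$, we have for large $\xi$ in this cone
$$\widehat v=e^{-ih}A\,\big(1+e^{iD|\xi|}\beta\big).$$
Here $\beta$ is a classical symbol of order $0$ with principal part $(\overline{c'}/c')\,q$.

By (A2), we can choose $L$ so that $L\beta$ is elliptic at $\omega_0$. The field $L$ commutes with the Fourier transform and annihilates $\widehat\Phi$ and $e^{iD|\xi|}$. Applying it to $e^{ih}A^{-1}\widehat F=(1+e^{iD|\xi|}\beta)\widehat\Phi$ gives
$$\widehat\Phi=\frac{e^{-iD|\xi|}}{L\beta}\,L\big(e^{ih}A^{-1}\widehat F\big)=e^{i(h-D|\xi|)}\big(A_1\widehat F+A_2\widehat{LF}\big),$$
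with symbols $A_1,A_2$. Both $F$ and $LF$ are smooth near $x$, and the gradient of the phase at $\omega_0$ is $y_0^*$. Thus, (F2) gives $(r\omega_0,\omega_0)\notin\mathrm{WF}(\Phi)$. ∎

### 3.3 Regularity at the origin and at the diameter

Interior regularity does not give finite dimensionality, since null kernels could concentrate at $r=0$ or $r=D$. These two ends are coupled, because both affect the force near the boundary. We separate them by using two normal lines.

**Lemma 3.5.** *If $v$ is admissible, $\phi\in\mathcal K_D$ and $K_\phi*v\in C^\infty(\overline\Omega)$, then $\phi\in C^\infty((0,D])$ and*
$$\|\phi\|_Y:=\|r^{d-1}\phi\|_{L^\infty(0,D)}+\|r^d\phi'\|_{L^\infty(0,D)}<\infty .$$

*Proof.* We choose two boundary points. In case (A1), let $y_1$ satisfy $\ell(y_1)<D$ and $a(y_1)\ne0$, and let $y_2=y_0^*$. In case (A2), let $y_j=\nabla h(\omega_j)$, where $w(\omega_j)\neq0$ and $q(\omega_1)\ne q(\omega_2)$. Write $x_j(s)=y_j-sn(y_j)$ for $0<s\le\delta$. The number $\delta$ will be small, depending only on $v$, $y_1$ and $y_2$.

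A smooth radial partition of unity gives $\Phi=\Phi_0+\Phi_1+\Phi_2$. Here $\Phi_0$ is supported in $[0,\delta)$, $\Phi_2$ is supported in $(D-\delta,D)$, and $\Phi_1\in C_c^\infty((0,D))$ by Lemma 3.4. Thus, $(\Phi_0+\Phi_2)*v\in C^\infty(\overline\Omega)$.

*Step 1: short distances.* Let
$$f(t)=\int_{\mathbb R^{d-1}}\Phi_0(|(t,z)|)\,dz .$$
This function is even, integrable, supported in $(-\delta,\delta)$, and smooth away from $0$. Since $\widehat\Phi_0(\xi)=\int f(t)\cos(t|\xi|)\,dt$, we have
$$\Phi_0*v=\int f(t)\,U(\cdot,t)\,dt,$$
where $U$ solves $\Box U=(\partial_t^2-\Delta)U=0$ with initial data $(v,0)$.

Near $\partial\Omega\times\{0\}$, we use the progressing wave expansion [5, Chapter VI]. With $\mathcal T=2\partial_t+2\nabla\sigma\cdot\nabla+\Delta\sigma$, solve the transport equations
$$\mathcal T\alpha_0=0,\quad\alpha_0(\cdot,0)=k!\,b;\qquad\mathcal T\alpha_j=\Box\alpha_{j-1},\quad\alpha_j(\cdot,0)=0\quad(j\ge1),$$
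where $b$ is extended smoothly across $\partial\Omega$. Borel summation of $\sum_j\alpha_j(\sigma-t)_+^{k+j}/(k+j)!$ gives
$$W(x,t)=\alpha(x,t)\,(\sigma(x)-t)_+^k,$$
with $\alpha$ smooth and $\alpha(\cdot,0)=a$ on $\partial\Omega$. Since $|\nabla\sigma|=1$, both $\Box W$ and $W(\cdot,0)-v$ are smooth.

Hence, $U(x,t)-\frac12[W(x,t)+W(x,-t)]$ solves a wave equation with smooth source and smooth initial data. By finite speed of propagation, it is smooth for $|\sigma|,|t|\le\delta$. The function $\int f\alpha\,(\sigma-t)^k\,dt$ is also smooth. Therefore, modulo $C^\infty([0,\delta])$,
$$(\Phi_0*v)(x_j(s))\equiv(-1)^{k+1}\int_s^\delta(t-s)^k\,\alpha(x_j(s),t)\,f(t)\,dt.\tag{3.4}$$

*Step 2: long distances.* If $\ell(y_j)<D$, then $\tau(y_j)<D$ by Lemma 3.1(a). In this case $(\Phi_2*v)(x_j(s))=0$ when $\delta$ is small.

If $\ell(y_j)=D$, we apply (3.3) to the pair $(y_j^*,D)$. Let $\psi(t)=\Phi_2(D-t)$, and let $g=I^\gamma\psi$ be its fractional integral from Lemma A.1. By part (a) of that lemma,
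$$(\Phi_2*v)(x_j(s))=\int_s^\delta(t-s)^{k+\gamma}B_j(D-s,t-s)\,\psi(t)\,dt=\int_s^\delta(t-s)^k\widetilde B_j(s,t)\,g(t)\,dt.\tag{3.5}$$

*Step 3: a Volterra system.* Adding (3.4) and (3.5) for $j=1,2$ shows that
$$s\mapsto\int_s^\delta(t-s)^k\,\mathbf M(s,t)\binom{f(t)}{g(t)}dt$$
is smooth on $[0,\delta]$. The $2\times2$ matrix $\mathbf M$ is smooth and independent of $\delta$. The $j$-th row of $\mathbf M(0,0)$ is
$$\Big((-1)^{k+1}a(y_j),\ \ c''\,a(y_j^*)\det\big(S(y_j^*)-I/D\big)^{-1/2}\Big),$$
where $c''>0$, and the second entry is replaced by $0$ if $\ell(y_j)<D$.

In case (A1), this matrix is triangular with a nonzero diagonal. In case (A2), equality in (3.1) gives $S(y^*)-I/D=S(y^*)S(y)^{-1}/D$. The $j$-th row is then
$$a(y_j)\big((-1)^{k+1},\ c''D^\gamma q(\omega_j)\big).$$
Thus, $\mathbf M(0,0)$ is invertible in both cases, and so is $\mathbf M(s,s)$ on $[0,\delta]$ for small $\delta$. By Lemma A.1(b) and (c), the functions $f$, $g$ and $\psi$ are smooth on $[0,\delta]$.

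The smoothness of $\psi$ gives $\phi\in C^\infty((0,D])$. By (F3), $\int_0^\infty f(t)e^{i\lambda t}dt$ is a classical symbol whose principal part $if(0)/\lambda$ is imaginary. Hence, $\widehat\Phi_0$ is a symbol of order $-2$. By (F4), $|\phi|\le Cr^{1-d}$ and $|\phi'|\le Cr^{-d}$ near $0$. ∎

### 3.4 Finite dimensionality and stability

Let $X=L^1((0,D),r^{d-1}dr)$, and let $Y$ be the Banach space of locally Lipschitz functions with $\|\phi\|_Y<\infty$. By the Arzelà–Ascoli theorem and dominated convergence, closed balls of $Y$ are compact in $X$.

**Theorem 3.6.** *Let $v$ be admissible, and let $Z=\{\phi\in X:K_\phi*v\in C^\infty(\overline\Omega)\}$. Then $\mathcal N(v)$ is a finite-dimensional subspace of $Y\cap C^\infty((0,D])$. Moreover, there are $C,m$ such that*
$$\operatorname{dist}_X(\phi,\mathcal N(v))\le C\|K_\phi*v\|_{C^m(\overline\Omega)}\qquad\text{for all }\phi\in Z.\tag{3.6}$$

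*Proof.* The map $\phi\mapsto K_\phi*v$ is bounded from $X$ to $C(\overline\Omega)$. Thus, $Z$ is a Fréchet space under the norms $\|\phi\|_X+\|K_\phi*v\|_{C^m}$, $m\ge0$. Lemma 3.5 gives $\mathcal N(v)\subset Z\subset Y\cap C^\infty((0,D])$. By the closed graph theorem, there are $C,m$ such that
$$\|\phi\|_Y\le C\big(\|\phi\|_X+\|K_\phi*v\|_{C^m}\big)\qquad\text{on }Z.$$
Hence, the $X$-unit ball of $\mathcal N(v)$ is compact, and $\mathcal N(v)$ is finite-dimensional.

If (3.6) fails, there are $\phi_j\in Z$ with $\operatorname{dist}_X(\phi_j,\mathcal N(v))=1$, $\|\phi_j\|_X\le2$ and $\|K_{\phi_j}*v\|_{C^m}\to0$. They are bounded in $Y$, so a subsequence converges in $X$ to an element of $\mathcal N(v)$. This is a contradiction. ∎

This proves Theorem 2.5(a).

*Proof of Theorem 2.9.* Let $F=K_\phi*u$ and $M>m$. For $0<\varepsilon\le\varepsilon_0$ and $x\in\overline\Omega$, the set $\Omega\cap B_\varepsilon(x)$ contains a ball of radius $c\varepsilon$ on which $u\ge c\varepsilon^k$. On this ball we compare $F$ with its Taylor polynomial of degree $M-1$ at $x$. Equivalence of norms on polynomials gives
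$$\varepsilon^m\|F\|_{C^m}\le C\big(\varepsilon^{-(d+k)/2}\|F\|_{L^2(u\,dx)}+\varepsilon^M\|F\|_{C^M}\big).$$
Optimizing in $\varepsilon$, we get
$$\|F\|_{C^m}\le C\|F\|_{L^2(u\,dx)}^{\theta_M}\|F\|_{C^M}^{1-\theta_M},\qquad\theta_M=\frac{M-m}{M+(d+k)/2}.$$
Take $M$ so large that $\theta_M\ge\theta$. The claim follows from (3.6) and $\|F\|_{L^2(u\,dx)}\le\|F\|_{C^M}\le\|K_\phi\|_{C^M}$. ∎

## 4 Time-dependent data and generic identifiability

### 4.1 Unique continuation in the distance

Different snapshots explore different ranges of distances. To connect them, we show that a null kernel is determined by its values at shorter distances.

**Lemma 4.1.** *Let $v\in\mathcal V_k(\Omega)$, and let $(y,r)$ be a regular pair with $r<\ell(y)$ and $a(y)\ne0$. If $\phi\in\mathcal N(v)$ vanishes on $(0,r)$, then it vanishes on $(0,r+\varepsilon)$ for some $\varepsilon>0$.*

*Proof.* Normalize $\Phi=0$ on $(0,r]$. The function $\Phi*v$ is constant in $\Omega$, and $y-sn(y)\in\Omega$ for $s$ near $r$. Taking $s<r$ in (3.3) shows that the constant is $0$. Hence,
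$$\int_r^s\Phi(t)(s-t)^{k+\gamma}B(s,s-t)\,dt=0,\qquad r\le s<r+\varepsilon,$$
with $B(r,0)\ne0$. After a reflection of the interval, Lemma A.1 gives $\Phi=0$ on $[r,r+\varepsilon)$ for small $\varepsilon$. ∎

**Lemma 4.2.** *Let $u\in\mathcal U_k(\Omega)$. If $\phi\in\mathcal N(u)$ vanishes on $(0,D/\sqrt2)$, then $\phi=0$.*

*Proof.* Let $(0,r)$ be the largest initial interval on which $\phi$ vanishes, and suppose that $r<D$. The function $\tau$ is convex, and its maximum on $\overline\Omega$ is $D$. Its minimum on $\overline\Omega$ is the circumradius, which is at most $D\sqrt{d/(2d+2)}<r$ by Jung's theorem [9].

Thus, $\Omega$ contains a point where $\tau=r$, and by convexity this point is a limit of points where $\tau<r$. We can therefore choose $x\in\Omega$ with $0<r-\tau(x)<\operatorname{dist}(x,\partial\Omega)$.

Let $y$ be a farthest point from $x$, so that $x=y-\tau(x)n(y)$. The body lies in the closed ball of radius $\tau(x)$ about $x$. This ball touches the sphere of radius $r$ about $y-rn(y)$ from inside, and only at $y$. Hence, $(y,r)$ is regular. Also $r<\ell(y)$, because $y-rn(y)\in\Omega$. Lemma 4.1 now contradicts the choice of $r$. ∎

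### 4.2 Time-dependent data

*Proof of Theorem 2.7.* (a) Let $\phi\in\mathcal N_T$. The function $D(t)$ is continuous. Thus, the set of $t$ such that $\phi=0$ on $(0,D(t))$ is closed, and it is open by Lemma 4.2. Consequently, restriction to $(0,D(t))$ is injective on $\mathcal N_T$ for every $t$.

(b) If some snapshot is unbalanced, the claim follows from (a) and Theorem 2.5(a). Otherwise, all $\Omega_t$ have constant width and hence positive curvature. Their support functions $h_t$ are then smooth in $t$.

Suppose that $D'(t_0)\ne0$ for some $t_0\in(0,T)$. The normal velocity $V=\partial_th_t|_{t_0}$ of the boundary satisfies $V(\omega)+V(-\omega)=D'(t_0)$. For $e\in\mathbb R^d$, let
$$v=(\partial_tu+e\cdot\nabla u)(\cdot,t_0)\in\mathcal V_{k-1}(\Omega_{t_0}).$$
Since $u$ is Lipschitz, we may differentiate the identity $K_\phi*u=0$. Thus, restriction maps $\mathcal N_T$ injectively into $\mathcal N(v)$.

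Let $a$ be the edge profile of $u(\cdot,t_0)$. The edge profile of $v$ is $ka\,(V(n)-e\cdot n)$. Since $u(\cdot,t_0)$ is balanced, the ratio in (A2) for $v$ is
$$q(\omega)=\frac{V(-\omega)+e\cdot\omega}{V(\omega)-e\cdot\omega}=-1+\frac{D'(t_0)}{V(\omega)-e\cdot\omega}.$$
Fix $\omega_0$, and choose $e$ so that the denominator and its differential are both nonzero at $\omega_0$. Then $v$ is admissible, and Theorem 3.6 completes the proof. ∎

### 4.3 Generic identifiability

We perturb the density by a radial bump. A rotation about its center removes the bump, so all perturbed null spaces lie in one finite-dimensional space.

*Proof of Theorem 2.8.* The unbalanced densities form an open dense set $\mathcal O\subset\mathcal U_k(\Omega)$. Let $\mathcal C_j$ be the set of densities whose null space contains a function with $\|\phi\|_X=1$ and $\|\phi\|_Y\le j$. It is closed, since closed balls of $Y$ are compact in $X$. By Theorem 3.6,
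$$\{u\in\mathcal O:\mathcal N(u)=\{0\}\}=\mathcal O\setminus\textstyle\bigcup_j\mathcal C_j ,$$
which is a $G_\delta$ set. It remains to prove that it is dense.

Let $u\in\mathcal O$, with $y_0$ as in Definition 3.3. Choose $\delta>0$ so that $(y_0,r)$ is regular for $D-\delta<r\le D$. Choose $z\in\Omega$ off the normal line at $y_0$, with $|z-y_0|>D-\delta$. Some rotation field $L=(x_i-z_i)\partial_j-(x_j-z_j)\partial_i$ then satisfies $L\sigma(y_0)\ne0$.

The function $v=Lu\in\mathcal V_{k-1}(\Omega)$ has edge profile $ka\,L\sigma$, and it is admissible. This is immediate in case (A1). In case (A2), we have $L\sigma(y^*)=-L\sigma(y)$, so the ratio $q$ only changes its sign. Hence, $\mathcal N(v)$ is a finite-dimensional subspace of $Y$.

Let $\eta\in C_c^\infty(\Omega)$ be a probability density that is radial about $z$. The field $L$ commutes with convolution by radial potentials, and $L\eta=0$. Therefore,
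$$\mathcal N(u+\varepsilon\eta)\subset\mathcal N(v)\qquad\text{for every }\varepsilon.\tag{4.1}$$

The map $\phi\mapsto K_\phi(\cdot-z)\in L^1(\Omega)$ is injective on $\mathcal N(v)$. Indeed, if the image vanishes, then $\phi=0$ on $(0,|z-y_0|)$, and Lemma 4.1 with the pairs $(y_0,r)$ gives $\phi=0$. As $\eta$ concentrates at $z$, the maps $\phi\mapsto K_\phi*\eta$ converge to this map. Since $\dim\mathcal N(v)<\infty$, we can fix $\eta$ so that $\phi\mapsto K_\phi*\eta$ is injective on $\mathcal N(v)$.

Then some maximal minor of the linear map $\phi\mapsto K_\phi*(u+\varepsilon\eta)$ on $\mathcal N(v)$ is a nonzero polynomial in $\varepsilon$. By (4.1), $\mathcal N(u+\varepsilon\eta)=\{0\}$ for all but finitely many $\varepsilon$. The unbalanced densities $(u+\varepsilon\eta)/(1+\varepsilon)$ converge to $u$ as $\varepsilon\downarrow0$. ∎

## 5 Balanced snapshots

Throughout this section, $(\Omega,a)$ is balanced, so $w$ is even. We construct a density whose Fourier transform vanishes on infinitely many spheres. First we choose its normal derivatives on $\partial\Omega$ by means of a family of standing waves. Then we make the vanishing exact, one sphere at a time.

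We call a function in $C^\infty(\overline\Omega)$ *flat* if all its derivatives vanish on $\partial\Omega$. We extend flat functions by zero.

### 5.1 Standing waves

Let $\Lambda$ be the arithmetic progression of those $\lambda>0$ with $e^{i\lambda D/2-i\pi\gamma/2}=i^{-k-2}$. We write $\mu=i\lambda$.

**Lemma 5.1.** *There are real solutions $H_\lambda$ of $(\Delta+\lambda^2)H_\lambda=0$ in $\mathbb R^d$, and a density $u_0\in\mathcal U_k(\Omega)$ with edge profile $a$, such that*
$$H_\lambda\sim\sum_{j\ge0}\mu^{-2j-2}\Delta^ju_0,\qquad\partial_nH_\lambda\sim\sum_{j\ge0}\mu^{-2j-2}\partial_n\Delta^ju_0\qquad\text{on }\partial\Omega.\tag{5.1}$$
*The expansions hold in $C^\infty(\partial\Omega)$ as $\lambda\to\infty$ in $\Lambda$, and the derivatives of $u_0$ are taken from inside.*

*Proof.* Let
$$H_\lambda(x)=\frac{(-1)^kk!\,\lambda^{\gamma-k-2}}{2(2\pi)^\gamma}\int_{\mathbb S^{d-1}}w(\omega)\,e^{i\lambda(x\cdot\omega-h(\omega)+D/2)}\,d\omega .$$
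The phase is odd in $\omega$ by constant width, and $w$ is even. Thus, the integrands at $\omega$ and $-\omega$ are complex conjugates, and $H_\lambda$ is real.

Let $x=y\in\partial\Omega$. The phase is stationary at $\omega$ exactly when $y$ lies on the normal line at $\nabla h(\omega)$. All normal chords are double normals, so this means $\omega=\pm n(y)$. At $n(y)$, the phase equals $D/2$ and has Hessian $-S(y)^{-1}$.

In Morse coordinates, the stationary phase formula [8, Section 7.7] reads
$$\int e^{-i\lambda|z|^2/2}G(z)\,dz\sim(2\pi/\lambda)^\gamma e^{-i\pi\gamma/2}\sum_j\frac{\Delta^jG(0)}{j!\,(2\mu)^j}.$$
In our case $G$ is real and $G(0)=w\sqrt\kappa=a(y)$. The normal derivative multiplies the amplitude by $\mu\,n(y)\cdot\omega$. Hence, for $\lambda\in\Lambda$,
$$H_\lambda\sim\operatorname{Re}\sum_{j\ge0}c_j\,\mu^{-k-2-j},\qquad\partial_nH_\lambda\sim\operatorname{Re}\sum_{j\ge0}\tilde c_j\,\mu^{-k-1-j},$$
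where $c_j,\tilde c_j\in C^\infty(\partial\Omega)$ are real and $c_0=\tilde c_0=(-1)^kk!\,a$.

Taking the real part removes the odd powers of $\mu$. We can thus write
$$H_\lambda\sim\sum_{j\ge0}g_{2j}\,\mu^{-2j-2},\qquad\partial_nH_\lambda\sim\sum_{j\ge0}g_{2j+1}\,\mu^{-2j-2}.$$
For either parity of $k$, we have $g_j=0$ for $j<k$ and $g_k=(-1)^kk!\,a$.

The conditions $\Delta^ju_0=g_{2j}$ and $\partial_n\Delta^ju_0=g_{2j+1}$ form a triangular system with unit diagonal for the normal derivatives of $u_0$. Borel's lemma (F5) gives a solution. It equals $a\sigma^k+O(\sigma^{k+1})$, so it is positive in a thin inner collar of $\partial\Omega$. We modify it away from $\partial\Omega$ to make it positive in $\Omega$ with mass one. ∎

### 5.2 Exact cancellation

**Lemma 5.2.** *Let $u\in\mathcal V_k(\Omega)$ be such that $u-u_0$ is flat, and let $M\in\mathbb N$. For $\lambda\in\Lambda$, there are real flat functions $E_\lambda$ such that $\widehat{u+E_\lambda}=0$ on $\{|\xi|=\lambda\}$, and $\|E_\lambda\|_{C^M}\to0$ as $\lambda\to\infty$.*

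*Proof.* Fix $J$ with $2J>M+4$. On $\overline\Omega$, let
$$z_\lambda=H_\lambda-\sum_{j<J}\mu^{-2j-2}\Delta^ju .$$
Since $\Delta+\lambda^2=\Delta-\mu^2$, the sum telescopes:
$$(\Delta+\lambda^2)z_\lambda=u-\mu^{-2J}\Delta^Ju .$$
By (5.1), the Cauchy data of $z_\lambda$ is $O(\lambda^{-2J-2})$ in $C^\infty(\partial\Omega)$.

We choose $\zeta_\lambda\in C^\infty(\overline\Omega)$ with the same Cauchy data as $z_\lambda$, such that
$$E_\lambda:=-\mu^{-2J}\Delta^Ju-(\Delta+\lambda^2)\zeta_\lambda$$
is flat. This requirement determines the normal derivatives of $\zeta_\lambda$ recursively. Each factor $\lambda^2$ in the recursion raises the order of the derivative by two, so $\partial_n^j\zeta_\lambda=O(\lambda^{j-2J})$ in $C^\infty(\partial\Omega)$ for each $j$. By (F5), we can realize these derivatives with $\|\zeta_\lambda\|_{C^{M+2}}=O(\lambda^{M+2-2J})$. Then $\|E_\lambda\|_{C^M}=O(\lambda^{M+4-2J})$.

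Finally, $u+E_\lambda=(\Delta+\lambda^2)(z_\lambda-\zeta_\lambda)$ in $\Omega$, and $z_\lambda-\zeta_\lambda$ has zero Cauchy data. Green's formula gives $\int_\Omega(u+E_\lambda)e^{-ix\cdot\xi}dx=0$ for $|\xi|=\lambda$. ∎

*Proof of Theorem 2.5(b).* We construct $\lambda_1<\lambda_2<\cdots$ and functions $u_N$ of mass one such that $u_N-u_0$ is flat and $\widehat u_N$ vanishes on the spheres of radii $\lambda_1,\dots,\lambda_N$.

Given $u_{N-1}$, let $P(s)=s\prod_{j<N}(s+\lambda_j^2)$. Apply Lemma 5.2 to $u_{N-1}$ with $M=3N+k$, and set
$$u_N=u_{N-1}+\frac{P(\Delta)E_{\lambda_N}}{P(-\lambda_N^2)} .$$
The correction is flat. Its Fourier transform vanishes at the origin and on the earlier spheres, and it equals $\widehat E_{\lambda_N}$ on the new sphere. Thus, $u_N$ has the required properties.

Given $\varepsilon>0$, we take $\lambda_N\in\Lambda$ so large that $\|u_N-u_{N-1}\|_{C^{N+k}}\le2^{-N}\varepsilon$. Then $u_N$ converges in $C^\infty(\overline\Omega)$ to a function $u$. The difference $u-u_0$ is flat and satisfies $|u-u_0|\le C\varepsilon\sigma^k$. For small $\varepsilon$, we get $u\in\mathcal U_k(\Omega)$ with edge profile $a$, and $\widehat u$ vanishes on all the spheres.

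The radial potentials
$$\Phi_j(x)=\int_{\mathbb S^{d-1}}e^{i\lambda_jx\cdot\omega}\,d\omega\tag{5.2}$$
are real analytic and satisfy $\Phi_j*u=0$. Their gradients are linearly independent on $B_D$, being eigenfunctions of $\Delta$ with distinct eigenvalues. ∎

*Proof of Corollary 2.6.* If $\dim\mathcal N(\mathbf 1_\Omega)=\infty$, then $(\Omega,1)$ is balanced by Theorem 2.5(a). Thus, $\Omega$ and $-\Omega$ have the same Gauss curvature as a function of the normal. By Minkowski's uniqueness theorem [14, Section 8.1], they are translates of each other. A centrally symmetric body of constant width is a ball.

Conversely, the Fourier transform of the indicator of a ball vanishes on infinitely many spheres, given by the zeros of $J_{d/2}$. Then (5.2) provides the null kernels. ∎

**Remark 5.3 (No bound on the dimension).** On any smooth convex body, the dimension of the null space is unbounded over $\mathcal U_k(\Omega)$. If $u\in\mathcal U_{k+2}(\Omega)$, then $(1+\varepsilon\Delta)u\in\mathcal U_k(\Omega)$ for small $\varepsilon>0$, and its Fourier transform vanishes for $|\xi|=\varepsilon^{-1/2}$. Starting in $\mathcal U_{k+2N}(\Omega)$ and repeating this step with $N$ distinct values of $\varepsilon$ gives a null space of dimension at least $N$.

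**Remark 5.4 (Scope of the assumptions).** The sharp edge cannot be dropped from Theorem 2.5(a). Convolve any density with a radial mollifier and with the uniform density of a small ball. The result is smooth on $\mathbb R^d$, and its Fourier transform vanishes on infinitely many spheres, whatever the shape of its support. We have not treated nonconvex supports or noninteger $k$. We also do not determine which individual densities with a given balanced profile have an infinite-dimensional null space.

## Appendix A

### A.1 Review of Fourier analysis and Borel's lemma

A symbol of order $m$ is a smooth function with $|\partial^\alpha A(\xi)|\le C_\alpha(1+|\xi|)^{m-|\alpha|}$. It is classical if it has an asymptotic expansion in homogeneous terms of degrees $m,m-1,\dots$. We use the following standard facts.

- **(F1)** If $f$ and $g$ are distributions and one of them has compact support, then $\mathrm{WF}(f*g)\subset\{(x+y,\xi):(x,\xi)\in\mathrm{WF}(f),\ (y,\xi)\in\mathrm{WF}(g)\}$ [8, Section 8.2].

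- **(F2)** Let $f,F_1,F_2$ be compactly supported distributions. Suppose that $\widehat f=e^{i\psi}(A_1\widehat F_1+A_2\widehat F_2)$ for large $\xi$ in a cone around $\omega$. Here $A_j$ are symbols, and $\psi$ is real, smooth and homogeneous of degree one. If $(x,\omega)\notin\mathrm{WF}(F_1)\cup\mathrm{WF}(F_2)$, then $(x-\nabla\psi(\omega),\omega)\notin\mathrm{WF}(f)$. This follows from (F1), because after a conic cutoff the inverse Fourier transform of $e^{i\psi}A_j$ has its wave front set in $\{(-\nabla\psi(\xi),\xi)\}$ [8, Theorem 8.1.9].

- **(F3)** If $m>0$ and $B\in C_c^\infty([0,\infty))$, then $\int_0^\infty e^{i\lambda t}t^{m-1}B(t)\,dt$ is a classical symbol for $\lambda>0$, with principal part $\Gamma(m)e^{i\pi m/2}B(0)\lambda^{-m}$. It depends smoothly on parameters in $B$. This follows from Taylor's formula and the Fourier transform of $t_+^{m-1}$ [8, Section 7.1].

- **(F4)** If $\widehat f$ is a symbol of order $m$ on $\mathbb R^d$ and $d+m+|\alpha|>0$, then $|\partial^\alpha f(x)|\le C|x|^{-d-m-|\alpha|}$ for $x\neq0$ [16, Chapter VI, §4].

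- **(F5)** Given $f_j\in C^\infty(\partial\Omega)$ for $j\ge0$, $M\in\mathbb N$ and $\varepsilon>0$, there is $\zeta\in C^\infty(\overline\Omega)$ with $\partial_n^j\zeta=f_j$ for all $j$ and $\|\zeta\|_{C^M}\le C_M\sum_{j\le M}\|f_j\|_{C^M}+\varepsilon$. This is Borel's lemma [8, Theorem 1.2.6]. In its proof, the terms of degree above $M$ can be made arbitrarily small in $C^M$.

### A.2 Abel and Volterra equations

Let $\triangle=\{0\le s\le t\le\delta\}$. For $\psi\in C((0,\delta])$ and $\gamma>0$, let
$$I^\gamma\psi(s)=\frac1{\Gamma(\gamma)}\int_s^\delta(t-s)^{\gamma-1}\psi(t)\,dt .$$
These operators satisfy $I^\alpha I^\gamma=I^{\alpha+\gamma}$, and hence they are injective.

**Lemma A.1.**

*(a) For $B\in C^\infty(\triangle)$, there is $\widetilde B\in C^\infty(\triangle)$ with $\widetilde B(s,s)=\Gamma(k+\gamma+1)B(s,s)/k!$ such that, for all $\psi$ and all $s>0$,*
$$\int_s^\delta(t-s)^{k+\gamma}B(s,t)\psi(t)\,dt=\int_s^\delta(t-s)^k\widetilde B(s,t)\,I^\gamma\psi(t)\,dt .$$

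*(b) Let $\mathbf M\in C^\infty(\triangle)$ be a square matrix with $\mathbf M(s,s)$ invertible, and let $z\in C((0,\delta])$ be vector-valued. If $F(s)=\int_s^\delta(t-s)^k\mathbf M(s,t)z(t)\,dt$ extends smoothly to $[0,\delta]$, then so does $z$. If $F=0$, then $z=0$.*

*(c) If $\psi$ vanishes near $\delta$ and $I^\gamma\psi\in C^\infty([0,\delta])$, then $\psi\in C^\infty([0,\delta])$.*

*Proof.* Fix an integer $N>\gamma$.

(a) Let $J^\alpha f(t)=\Gamma(\alpha)^{-1}\int_s^t(t-t')^{\alpha-1}f(t')\,dt'$. Rescaling $[s,t]$ to $[0,1]$ shows that
$$J^{N-\gamma}\big[(\cdot-s)^{k+\gamma}B(s,\cdot)\big](t)=(t-s)^{k+N}B_1(s,t),$$
where $B_1$ is smooth and $B_1(s,s)=\Gamma(k+\gamma+1)B(s,s)/(k+N)!$. Define $\widetilde B$ by $(t-s)^k\widetilde B=\partial_t^N[(t-s)^{k+N}B_1]$. Then $J^\gamma[(\cdot-s)^k\widetilde B]=(t-s)^{k+\gamma}B$, because both sides have the same image under the injective operator $J^{N-\gamma}$. Fubini's theorem gives the identity.

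(b) Differentiating $k+1$ times and inverting $\mathbf M(s,s)$ gives
$$z(s)+\int_s^\delta\mathbf M_1(s,t)z(t)\,dt=F_1(s),$$
with $\mathbf M_1$ and $F_1$ smooth, and $F_1=0$ if $F=0$. The Neumann series gives a continuous solution on $[0,\delta]$, and the equation shows that it is smooth. By Grönwall's inequality, it agrees with $z$ on each $[s_0,\delta]$ with $s_0>0$.

(c) Extend $g=I^\gamma\psi$ by zero beyond $\delta$. Then
$$\psi(s)=(-\partial_s)^NI^{N-\gamma}g(s)=\frac{(-1)^N}{\Gamma(N-\gamma)}\int_0^\infty t^{N-\gamma-1}g^{(N)}(s+t)\,dt,$$
which is smooth on $[0,\delta]$. ∎

## References

[1] M. L. Agranovsky and E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.*, 139:383–414, 1996.

[2] C. A. Berenstein. An inverse spectral theorem and its relation to the Pompeiu problem. *J. Analyse Math.*, 37:128–144, 1980.

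[3] C. A. Berenstein and P. C. Yang. An inverse Neumann problem. *J. Reine Angew. Math.*, 382:1–21, 1987.

[4] L. Brown and J.-P. Kahane. A note on the Pompeiu problem for convex domains. *Math. Ann.*, 259:107–110, 1982.

[5] R. Courant and D. Hilbert. *Methods of Mathematical Physics*, volume II. Interscience, 1962.

[6] Y. Gao, Q. Lang, and F. Lu. Self-test loss functions for learning weak-form operators and gradient flows. arXiv:2412.03506, 2024.

[7] B. Hao, M. Maggioni, and M. Zhong. Learning interaction kernels from collective steady states. arXiv:2609.12004, 2026.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

[9] H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 123:241–257, 1901.

[10] Q. Lang and F. Lu. Learning interaction kernels in mean-field equations of first-order systems of interacting particles. *SIAM J. Sci. Comput.*, 44(1):A260–A285, 2022.

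[11] Q. Lang and F. Lu. Identifiability of interaction kernels in mean-field equations of interacting particles. arXiv:2106.05565, 2021.

[12] Z. Li, F. Lu, M. Maggioni, S. Tang, and C. Zhang. On the identifiability of interaction functions in systems of interacting particles. *Stochastic Process. Appl.*, 132:135–163, 2021.

[13] F. Lu, M. Maggioni, and S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. *J. Mach. Learn. Res.*, 22(32):1–67, 2021.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[15] P. Stefanov and G. Uhlmann. Is a curved flight path in SAR better than a straight one? *SIAM J. Appl. Math.*, 73:1596–1612, 2013.

[16] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[17] M. Vogelius. An inverse problem for the equation $\Delta u=-cu-d$. *Ann. Inst. Fourier*, 44(4):1181–1209, 1994.
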